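\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vu}{\mathbf u}
\newcommand{\vq}{\mathbf q}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\sq}[1]{\left\|#1\right\|^2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Optimistic Increment Sharing\\ for Multiplayer Federated Learning:\\ Free Compression and Optimal Bit Complexity}}
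\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multiplayer Federated Learning (MpFL), players with individual objectives seek an equilibrium by communicating through a server. Balani, Yoon and Loizou~\cite{BYL} showed that compressing strategy increments preserves linear convergence in $\mu$-quasi-strongly monotone, $1/\ell$-star-cocoercive games. With compression variance $\omega$ and $\kappa=\ell/\mu$, their theorem requires order $(1+\omega)\kappa\log(1/\varepsilon)$ rounds, which cancels what sparsification saves in each round. We modify their method so that players keep the unsent part of each increment and evaluate gradients at an extrapolated point. Under the same assumptions, $O((\kappa+\omega\sqrt{\ell\min\{L_{\max},\ell\}}/\mu)\log(1/\varepsilon))$ rounds then suffice, where $L_{\max}$ measures smoothness in a player's own strategy only. The sample complexity no longer depends on $\omega$. With a suitable sign sketch, the method uses $O(\kappa\log(1/\varepsilon))$ rounds and $O(D\sqrt{\ell\bar L}\,\mu^{-1}\log(1/\varepsilon))$ bits in expectation, where $D$ is the total dimension and $\bar L\le L_{\max}$ bounds the average eigenvalue of the players' own Hessians. This saves a factor of up to $\sqrt\kappa$, even in non-monotone, discontinuous games. For four or more players in high dimension, we prove matching lower bounds for randomized first-order protocols with arbitrary encodings.
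\end{abstract}

\section{Introduction}

Classical federated learning trains one model for all clients. Multiplayer Federated Learning (MpFL), introduced by Yoon, Choudhury and Loizou~\cite{YCL}, instead treats the clients as players of a game. Each controls one block of a joint strategy in $\R^D$ and minimizes its own loss. Since every player needs to see the other blocks, synchronization is expensive, and it is natural to compress it.

Balani, Yoon and Loizou~\cite{BYL} observed that one should compress the increments of the strategies rather than the strategies themselves. Their main result~\cite[Theorem~4.3 and Lemma~4.2]{BYL} gives linear convergence of the resulting methods, \algname{C-PEARL-SGD} and \algname{C-PEARL-SVRG}, for every unbiased compressor with variance parameter $\omega$. The best contraction factor it provides is $1-1/((1+\omega)\kappa)$, and its stochastic error term also carries the factor $1+\omega$. Random sparsification shortens messages by exactly this factor. The guaranteed number of transmitted coordinates thus stays at $D\kappa\log(1/\varepsilon)$, as without compression.

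The usual remedies do not apply. Compression errors are not averaged out, because the server concatenates the messages. Arguments based on gradient differences need a Lipschitz operator, whereas the assumptions of~\cite{BYL,YCL} allow a player's gradient to be discontinuous in the other players' strategies.

We show that compression nevertheless reduces total communication under these assumptions, and we determine by how much. In our method, the compression noise of player $i$ enters the analysis through its inner product with the gradient of player $i$. That product is controlled by the curvature of the player's own loss, which can be far smaller than the game constant $\ell$.

\subsection{Main contributions}

Table~\ref{tab:results} compares our results with those of~\cite{BYL}.

\smallskip\noindent$\diamond$ \textbf{Free compression.}
We introduce \algname{OC-PEARL} (optimistic compressed \algname{PEARL}) and prove a unified convergence result for it (Theorem~\ref{thm:main}). Every unbiased compressor with $\omega\le\sqrt{\ell/L_{\max}}$ attains the uncompressed rate up to an absolute constant. For all $\omega$, the sample complexity is independent of $\omega$ (Corollary~\ref{cor:U}).

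\smallskip\noindent$\diamond$ \textbf{Bit complexity governed by average curvature.}
We construct a sign sketch for which the largest Hessian eigenvalue is replaced by the average one. The bound counts every transmitted bit and holds in every dimension (Corollary~\ref{cor:S}).

\smallskip\noindent$\diamond$ \textbf{Matching lower bounds.}
For $n\ge4$ players in high dimension, both the bits and the rounds of this method are optimal up to absolute constants (Theorem~\ref{thm:lower}). No linear-span restriction is placed on queries or messages.

\smallskip
The method builds on error feedback~\cite{Seide,SK}, the preserved model of~\cite{MCM}, reflected gradient steps~\cite{Malitsky} and Gaussian sketching~\cite{PV,CORE}. Appendix~\ref{app:related} says what is taken from each.

\begin{table}[t]
\centering
\caption{Cost of reaching $\E\sq{\vx-\vx_\star}\le\varepsilon\Delta^2$ from $\|\vx_0-\vx_\star\|\le\Delta$, up to absolute constants. Here $\mathcal L=\log(1/\varepsilon)$ and $\Sigma=\sigma^2/(\mu^2\varepsilon\Delta^2)$. Uploads in the first two rows are for \texttt{Rand-$k$}.}
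\label{tab:results}
\smallskip
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
Method & Rounds & Total upload & Samples per player\\
\midrule
\algname{C-PEARL-SGD}~\cite{BYL} & $(1+\omega)\kappa\mathcal L$ & $D\kappa\mathcal L$ reals & $(1+\omega)(\kappa+\Sigma)\mathcal L$\\
\algname{OC-PEARL-U} (Cor.~\ref{cor:U}) & $\bigl(\kappa+\omega\frac{\sqrt{\ell L_{\max}}}{\mu}\bigr)\mathcal L$ & $D\bigl(\frac{\kappa}{1+\omega}+\frac{\sqrt{\ell L_{\max}}}{\mu}\bigr)\mathcal L$ reals & $\kappa\mathcal L+\Sigma$\\
\algname{OC-PEARL-S} (Cor.~\ref{cor:S}) & $\kappa\mathcal L$ & $D\frac{\sqrt{\ell\bar L}}{\mu}\mathcal L$ bits & $\kappa\mathcal L+\Sigma$\\
Lower bound (Thm.~\ref{thm:lower}) & $\kappa\mathcal L$ & $D\frac{\sqrt{\ell\bar L}}{\mu}\mathcal L$ bits & \\
\bottomrule
\end{tabular}
\end{table}

\section{Multiplayer Federated Learning and \algname{OC-PEARL}}

This section fixes the setting, presents the algorithm and its motivation, and lists the assumptions.

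\smallskip\noindent\textbf{Multiplayer games and equilibrium.}
Player $i\in[n]$ chooses $x^i\in\R^{d_i}$ and has the loss $f_i(x^i;x^{-i})=\E_{\xi\sim\mathcal D_i}f_{i,\xi}(x^i;x^{-i})$, where $x^{-i}$ collects the other strategies. We write $\vx=(x^1,\dots,x^n)\in\R^D$. The derivatives $\nabla f_i$ and $\nabla^2f_i$ are always taken in $x^i$. The joint gradient operator is $F(\vx)=(\nabla f_i(x^i;x^{-i}))_{i\in[n]}$, and we seek an equilibrium $\vx_\star$ with $F(\vx_\star)=0$. All maps are Borel measurable. In one \emph{round}, each player may upload one message, and the server forwards all messages to everyone.

\smallskip\noindent\textbf{\algname{C-PEARL-SGD}.}
In the method of~\cite{BYL}, player $i$ takes $\tau$ local gradient steps with $x^{-i}$ frozen, obtains an increment $u^i$, and uploads $\cQ^i(u^i)$. Everyone then replaces $x^i$ by $x^i+\cQ^i(u^i)$. A compressor is \emph{unbiased with parameter $\omega$} if
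\begin{equation}\label{eq:unbiased}
\E\cQ^i(u)=u,\qquad \E\sq{\cQ^i(u)-u}\le\omega\sq u\qquad\text{for all }u\in\R^{d_i}.
\end{equation}
As in~\cite{BYL}, compressor randomness is independent across players and calls, and independent of the samples. For example, \texttt{Rand-$k$} keeps $k$ random coordinates and scales them by $d_i/k$. It satisfies \eqref{eq:unbiased} with equality for $1+\omega=d_i/k$.

\smallskip\noindent\textbf{\algname{OC-PEARL}.}
In Algorithm~\ref{alg:main}, player $i$ privately stores a \emph{pending increment} $u_p^i$. Only a fraction $\alpha_i$ of each message is committed to the public strategy $\vx_p$, and whatever is not committed remains pending. The local samples are spent on one mini-batch gradient at an extrapolated public point $\vz_p$. With no compression and $\alpha_i=1$, this is ordinary gradient play.

\begin{algorithm}[t]
\caption{\algname{OC-PEARL}}
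\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} public $\vx_0$, step-size $\gamma$, weights $\alpha_i\in(0,1]$, batch sizes $\tau_p$, compressors $\cQ_p^i$, horizon $P$
\State $\vu_0\gets0$
\For{$p=0,\dots,P-1$}
\State Each player $i$ uploads $q_p^i=\cQ_p^i(u_p^i)$, and the server forwards the messages
\State Everyone sets $x_{p+1}^j\gets x_p^j+\alpha_jq_p^j$ and $z_p^j\gets x_p^j+(2-\alpha_j)q_p^j$ for all $j\in[n]$
\State Each player $i$ computes $g_p^i$, the average of $\tau_p$ independent samples $\nabla f_{i,\xi}(z_p^i;z_p^{-i})$
\State Each player $i$ sets $u_{p+1}^i\gets u_p^i-\alpha_iq_p^i-\gamma g_p^i$
\EndFor
\State \textbf{Output:} $\vx_P$
\end{algorithmic}
\end{algorithm}

\subsection{The limit of plain increment sharing}

A sharper analysis of \algname{C-PEARL-SGD} cannot remove the factor $1+\omega$. For $0<\mu\le\ell$ and $\beta^2=\mu(\ell-\mu)$, consider
\begin{equation}\label{eq:bilinear}
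f_1=\tfrac\mu2\sq{x^1}+\beta\ip{x^1}{x^2},\qquad f_2=\tfrac\mu2\sq{x^2}-\beta\ip{x^1}{x^2}.
\end{equation}
Here $\vx_\star=0$, $\ip{F(\vx)}{\vx}=\mu\sq\vx$ and $\sq{F(\vx)}=\mu\ell\sq\vx$. The assumptions of Section~\ref{sec:assumptions} therefore hold with $L_{\max}=\mu$.

\begin{proposition}\label{prop:plain}
On the game \eqref{eq:bilinear}, with exact gradients and \texttt{Rand-$k$}, one round of \algname{C-PEARL-SGD} multiplies the expected squared error by at least $1-\frac{\mu}{(1+\omega)\ell}$. This holds for every step-size and every number of local steps.
\end{proposition}
\begin{proof}
Both own Hessians equal $\mu I$. Hence $\tau$ local steps of size $\gamma$ produce the increment $-tF(\vx)$, where $t=(1-(1-\gamma\mu)^\tau)/\mu$. The next iterate has expected squared norm $(1-2t\mu+t^2(1+\omega)\mu\ell)\sq\vx$. Minimize this over $t\in\R$.
\end{proof}

\subsection{Why extrapolation helps}

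We track the quantity
\begin{equation}\label{eq:Phi}
\Phi_p=\sq{\vx_p+\vu_p-\vx_\star}+\sq{\vu_p}\ \ge\ \tfrac12\sq{\vx_p-\vx_\star}.
\end{equation}
When $\Phi_{p+1}$ is expanded, the gradient $g_p^i$ is paired with $x_p^i+2u_p^i-\alpha_iq_p^i-x_\star^i$. We would like to evaluate the gradients at the points $x_p^i+2u_p^i-\alpha_iq_p^i$, but $u_p^i$ is private. Replacing it by its estimate $q_p^i$ gives exactly $z_p^i$. The resulting error is a multiple of $\ip{\nabla f_i(z_p^i;z_p^{-i})}{q_p^i-u_p^i}$. The noise $q_p^i-u_p^i$ is centered and, given the past, independent of $z_p^{-i}$. We can therefore bound this error with the other players' strategies held fixed.

\subsection{Assumptions for convergence analysis}\label{sec:assumptions}

The following conditions are those of~\cite{BYL}. Each is required at all points.

\begin{assumption}[Players' objectives]
For each $i\in[n]$:
\begin{itemize}
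\item[] \textbf{(CVX)} $f_i(\cdot;x^{-i})$ is convex.
\item[] \textbf{(SM)} $\nabla f_i(\cdot;x^{-i})$ is $L_i$-Lipschitz.
\item[] \textbf{(BV)} $\nabla f_{i,\xi}$ is an unbiased estimate of $\nabla f_i$, and $\E\sq{\nabla f_{i,\xi}-\nabla f_i}\le\sigma_i^2$.
\end{itemize}
\end{assumption}

\begin{assumption}[Joint gradient operator]
There are $0<\mu\le\ell$ such that $F$ is quasi-strongly monotone and star-cocoercive:
\begin{itemize}
\item[] \textbf{(QSM)} $\ip{F(\vx)}{\vx-\vx_\star}\ge\mu\sq{\vx-\vx_\star}$.
\item[] \textbf{(SCO)} $\ip{F(\vx)}{\vx-\vx_\star}\ge\frac1\ell\sq{F(\vx)}$.
\end{itemize}
\end{assumption}

Put $\kappa=\ell/\mu$, $L_{\max}=\max_iL_i$ and $\sigma^2=\sum_i\sigma_i^2$. These conditions imply neither monotonicity nor continuity. For instance, take three scalar players and $F(\vx)=\mu\vx+\beta\phi(x^3)(x^2,-x^1,0)$, with $\beta$ as in \eqref{eq:bilinear}. This game satisfies them with $L_{\max}=\mu$ for any Borel function $\phi\colon\R\to[-1,1]$.

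\paragraph{Average curvature.}
By (SM) and Rademacher's theorem, $\nabla^2f_i(\cdot;x^{-i})$ exists almost everywhere. With no further assumption we can define
\[
\bar L_i=\frac1{d_i}\sup_{x^{-i}}\ \operatorname*{ess\,sup}_{x^i}\ \tr\nabla^2f_i(x^i;x^{-i}),\qquad \bar L=\frac1D\sum_{i=1}^nd_i\bar L_i .
\]
For $\zeta\sim\mathcal N(0,I_{d_i})$, $h\in\R^{d_i}$ and $t>0$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\ip{\nabla f_i(h+t\zeta;x^{-i})-\nabla f_i(h;x^{-i})}{\zeta}=t\,\E\tr\nabla^2f_i(h+t\zeta;x^{-i})\le t\,d_i\bar L_i .
\end{equation}
Applying this at $\vx_\star$ and using (QSM) shows $\mu\le\bar L_i$, and clearly $\bar L_i\le L_i$. The second gap can be large. If the Hessian is $\mu I$ plus a data term of trace at most $1$, as in regularized regression with normalized features, then $\bar L_i\le\mu+1/d_i$, while $L_i$ may be $\mu+1$. Upper bounds on $L_i$ and $\bar L_i$ may be used in their place throughout.

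\section{\algname{OC-PEARL} Variants for MpFL}

We study two choices of the compressors in Algorithm~\ref{alg:main}.

\subsection{General unbiased compression via \algname{OC-PEARL-U}}

Suppose that compressors satisfying \eqref{eq:unbiased} are given. \algname{OC-PEARL-U} takes $\cQ_p^i$ to be the average of $m\ge1$ independent calls to $\cQ^i$. We charge $m$ rounds per iteration, so that a round carries one compressed message per player, exactly as in~\cite{BYL}.

\subsection{Sign sketching via \algname{OC-PEARL-S}}

The sign sketch has a rate $k>0$, which need not be an integer, and a resolution $\delta>0$. Using randomness shared by all players, draw $K\sim\mathrm{Poisson}(k)$ and independent $\zeta_1,\dots,\zeta_K\sim\mathcal N(0,I_{d_i})$. Given $u$, let $e\ge0$ be the least integer such that $s:=2^e\delta\ge\|u\|$. The sender draws independent signs $b_j\in\{\pm1\}$ and sets
\begin{equation}\label{eq:sketch}
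\cQ(u)=\sqrt{\frac\pi2}\,\frac sk\sum_{j=1}^Kb_j\zeta_j,\qquad\text{where}\quad\E[b_j\mid\zeta_j]=\frac{\|u\|}{s}\sign\ip{\zeta_j}{u}.
\end{equation}
If $K=0$, nothing is sent. Otherwise the message is $e$ in unary ($e+1$ bits), followed by the $K$ signs. Forming the signs and decoding take $O(Kd_i)$ operations. \algname{OC-PEARL-S} uses this sketch with parameters $k_i$ and $\delta_{p,i}$, drawn independently for each player and iteration.

\section{Convergence Guarantees}\label{sec:convergence}

We state one condition on the compressors, verify it for both variants, and derive all upper bounds from one theorem. The proofs are in Appendix~\ref{app:upper}.

\subsection{Unified Parametric Assumption}

Besides the size of the compression noise, we measure its correlation with the sender's own gradient.

\begin{assumption}\label{ass:key}
There are constants $\omega_i,\Lambda_i,\delta_{p,i}\ge0$ such that, for all $i$, $p$, $u,h\in\R^{d_i}$, $x^{-i}$ and $c\in[1,2]$, the vectors $q=\cQ_p^i(u)$ and $G=\nabla f_i(h+cq;x^{-i})$ satisfy $\E q=u$ and
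\begin{align}
\E\sq{q-u}&\le\omega_i\bigl(\sq u+\delta_{p,i}^2\bigr),\label{eq:key1}\\
\E\ip{G}{q-u}&\le\Lambda_i\bigl(\sq u+\delta_{p,i}^2\bigr)+\tfrac1{8\ell}\E\sq G.\label{eq:key2}
\end{align}
\end{assumption}

\begin{lemma}\label{lem:variants}
Under (CVX) and (SM), Assumption~\ref{ass:key} holds with the following constants.
\begin{itemize}
\item \algname{OC-PEARL-U}: $\omega_i=\omega/m$, $\Lambda_i=2\omega_i\min\{L_i,\ell\}$ and $\delta_{p,i}=0$.
\item \algname{OC-PEARL-S}: $\omega_i=2\pi d_i/k_i$, $\Lambda_i=4\omega_i\min\{\bar L_i,\ell\}$, and $\delta_{p,i}$ equal to the resolution.
\end{itemize}
\end{lemma}

\subsection{Convergence of \algname{OC-PEARL} Variants}

\begin{theorem}\label{thm:main}
Assume (QSM), (SCO), (BV) and Assumption~\ref{ass:key}. Run Algorithm~\ref{alg:main} with $\alpha_i=1/(1+\omega_i)$ and $0<\gamma\le1/A$, where
\[
A=\max\Bigl\{4\ell,\ \max_i\,(1+\omega_i)(8\Lambda_i+3\mu)\Bigr\}.
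\]
Then, for every $p$,
\begin{equation}\label{eq:main}
\E\Phi_{p+1}+\frac12\sum_i\alpha_i\E\sq{u_p^i}\le\Bigl(1-\frac{\gamma\mu}2\Bigr)\E\Phi_p+\frac{2\gamma^2\sigma^2}{\tau_p}+2\sum_i\alpha_i\delta_{p,i}^2 .
\end{equation}
In particular, if $\tau_p\equiv\tau$ and $\delta_{p,i}\equiv0$, then
\[
\E\sq{\vx_P-\vx_\star}\le2\Bigl(1-\frac{\gamma\mu}2\Bigr)^P\sq{\vx_0-\vx_\star}+\frac{8\gamma\sigma^2}{\mu\tau}.
\]
\end{theorem}

Our $\gamma$ corresponds to the effective step $\gamma\tau$ of~\cite{BYL}. For an unbiased compressor and $m=1$, we have $A=O(\ell+\omega^2L_{\max})$. The corresponding constant in~\cite{BYL} is at least $(1+\omega)\ell$. In addition, our neighborhood does not contain $\omega$. For finite sums, one may use the full gradient, which \algname{C-PEARL-SVRG} also computes in every round. Then $\sigma=0$ and convergence is exact, with no smoothness condition on the summands.

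For the two corollaries, let $\Delta\ge\|\vx_0-\vx_\star\|$ be positive, let $0<\varepsilon\le1/2$, and set
\begin{equation}\label{eq:schedule}
\gamma=\frac1{70\ell},\qquad\nu=\frac{\gamma\mu}4,\qquad\Delta_p^2=(1-\nu)^p\Delta^2,\qquad\tau_p=\max\Bigl\{1,\Bigl\lceil\frac{16\gamma\sigma^2}{\mu\Delta_p^2}\Bigr\rceil\Bigr\}.
\end{equation}
Take $\alpha_i=1/(1+\omega_i)$, and let $P$ be the least integer with $2(1-\nu)^P\le\varepsilon$.

\begin{corollary}\label{cor:U}
Under the assumptions of Section~\ref{sec:assumptions}, let $\hat L=\min\{L_{\max},\ell\}$ and $m=\max\{1,\lceil\omega(\hat L/\ell)^{1/2}\rceil\}$. Then \algname{OC-PEARL-U} attains $\E\sq{\vx_P-\vx_\star}\le\varepsilon\Delta^2$ with
\[
O\biggl(\Bigl(\kappa+\omega\frac{\sqrt{\ell\hat L}}{\mu}\Bigr)\log\frac1\varepsilon\biggr)\text{ rounds}\quad\text{and}\quad O\Bigl(\kappa\log\frac1\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon\Delta^2}\Bigr)\text{ samples per player.}
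\]
\end{corollary}

Up to absolute constants, this is never worse than the guarantee of~\cite{BYL}. On the game \eqref{eq:bilinear} with $\omega=\sqrt\kappa$, it gives $O(\kappa\log(1/\varepsilon))$ rounds, whereas \algname{C-PEARL-SGD} needs $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ by Proposition~\ref{prop:plain}. The last term of the sample bound is the classical cost of estimating a Gaussian mean, which is the special case $f_{i,\xi}=\frac\mu2\sq{x^i-\xi}$.

\begin{corollary}\label{cor:S}
Under the assumptions of Section~\ref{sec:assumptions}, let $\hat L_i=\min\{\bar L_i,\ell\}$ and
\[
k_i=2\pi d_i\sqrt{\hat L_i/\ell},\qquad k_{\rm tot}=\sum_ik_i,\qquad\delta_{p,i}^2=\frac{\nu k_i\Delta_p^2}{4\alpha_ik_{\rm tot}} .
\]
Then \algname{OC-PEARL-S} attains $\E\sq{\vx_P-\vx_\star}\le\varepsilon\Delta^2$ in $O(\kappa\log(1/\varepsilon))$ rounds, with the sample bound of Corollary~\ref{cor:U}. The expected number of bits uploaded by all players together is
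\[
O\biggl(\sum_{i=1}^nd_i\frac{\sqrt{\ell\hat L_i}}{\mu}\log\frac1\varepsilon\biggr)\ \le\ O\biggl(D\,\frac{\sqrt{\ell\min\{\bar L,\ell\}}}{\mu}\log\frac1\varepsilon\biggr).
\]
\end{corollary}

The server only forwards messages, so the same bound applies to each player's download. When $\bar L=O(\mu)$, it equals $O(D\sqrt\kappa\log(1/\varepsilon))$, however large $L_{\max}$ is.

\section{Lower Bounds}\label{sec:lower}

We show that Corollary~\ref{cor:S} is optimal in the high-dimensional first-order model.

\smallskip\noindent\textbf{Protocols.}
Player $i$ accesses the game by evaluating $\nabla f_i$ exactly, at arbitrary points of $\R^D$. At most $N$ evaluations are made in total. Players know the problem constants, have shared and private randomness, and may perform any measurable computation. All messages are posted on a public board. This covers any server, since the server has no data of its own.

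In a \emph{bit protocol}, each message is one bit, and the board and the shared randomness determine who posts next or whether to stop. In an \emph{$R$-round protocol}, the players simultaneously post real vectors of arbitrary length, $R$ times. At the end, player $i$ outputs $\hat x^i$, which need not be posted. A protocol is \emph{$\varepsilon$-accurate} on a game if $\E\sq{\hat\vx-\vx_\star}\le\varepsilon\Delta^2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Fix $n\ge4$, $N\ge1$, $0<\varepsilon\le1/64$ and $\mu\le L\le\ell$ with $\kappa\ge\kappa_0$. Let $d_i=D/n$, where $D$ is sufficiently large in terms of these parameters. Let $\mathcal G$ be the set of quadratic games with $\|\vx_0-\vx_\star\|\le\Delta$ whose operator is $\mu$-strongly monotone and $1/\ell$-cocoercive.
\begin{enumerate}
\item[(a)] If a bit protocol is $\varepsilon$-accurate and posts at most $B$ bits in expectation on every game in $\mathcal G$ with $L_{\max}\le L$, then
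\[
B\ge c_0D\,\frac{\sqrt{\ell L}}\mu\log\frac1\varepsilon .
\]
\item[(b)] If an $R$-round protocol is $\varepsilon$-accurate on every game in $\mathcal G$ with $\max_i\bar L_i\le2\mu$, then $R\ge c_0\kappa\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With exact gradients, \algname{OC-PEARL-S} is such a protocol with $N=nP$, which does not depend on $D$. Since $\bar L_i\le L_{\max}$, it is optimal in bits and in rounds simultaneously on the class $\max_i\bar L_i\le L$, for every $L\in[2\mu,\ell]$. Its bit count is also optimal on the smaller class $L_{\max}\le L$.

Part (b) also separates compression from methods that only reduce the frequency of communication. For $n=4$, consider any protocol in which every round carries at least one dense vector of a player's dimension. On the class in (b), it sends $\Omega(D\kappa\log(1/\varepsilon))$ numbers, while $O(D\sqrt\kappa\log(1/\varepsilon))$ bits suffice.

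\section{Conclusion}

Keeping unsent increments and extrapolating along the messages makes the price of compression in MpFL depend on the players' own curvature. This improves the round, sample and communication guarantees of~\cite{BYL} under the same assumptions, and it attains the optimal bit complexity in high dimension. The method needs one extra vector per player and bounds on the problem constants, and the sketch needs shared randomness. We have not evaluated it numerically. Our lower bounds leave open the cases of two or three players and of unlimited local access to the objectives.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses earlier work. Appendices~\ref{app:upper} and~\ref{app:lower} prove the results of Sections~\ref{sec:convergence} and~\ref{sec:lower}.

\section{Related Works}\label{app:related}

\subsection{Games and Variational Inequalities in Distributed Systems}

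\paragraph{MpFL and equilibrium seeking.}
The model and assumptions are due to~\cite{YCL}. Increment sharing in MpFL is due to~\cite{BYL}, the closest work to ours. Decoupled methods~\cite{Zindari,LRS} reduce the number of uncompressed rounds using Lipschitz bounds on the coupling. Compressed equilibrium seeking over graphs is studied in~\cite{CDNES,Ren}.

\paragraph{Compressed and sampled operators.}
When $F$ is an average of $n$ cocoercive operators of a common variable, the factor $1+\omega$ improves to $1+\omega/n$~\cite{SGDA,MMB}. This gain comes from averaging messages, which does not occur in MpFL. The methods of~\cite{MASHA} require Lipschitz operators. For a strongly monotone \emph{affine} operator with matrix $M$, variance-reduced column sampling~\cite{PB,AM} uses about $D+\sqrt D\|M\|_F/\mu$ columns, up to logarithmic factors. Cocoercivity gives $\|M\|_F^2\le\ell\tr M$, so in that special case the order in Corollary~\ref{cor:S} is already implicit as a count of coordinates. Our bound counts bits and needs no linearity, monotonicity or continuity of $F$.

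\subsection{Origins of the Techniques}

\paragraph{Upper bounds.}
Storing unsent updates is error feedback~\cite{Seide}, which is known to remove compression from the leading stochastic term in minimization~\cite{SK}. The weight $1/(1+\omega)$ is the memory step of DIANA~\cite{DIANA}. Evaluating gradients at $\vx_p+\vq_p$, an unbiased estimate of an uncompressed iterate, is the idea of MCM~\cite{MCM}. Our additional extrapolation is modeled on reflected gradients~\cite{Malitsky} and resembles that of stochastic primal-dual methods~\cite{SPDHG}. The Gaussian sign estimator comes from one-bit compressed sensing~\cite{PV}, and CORE~\cite{CORE} obtains trace-dependent communication for minimization from shared Gaussian vectors. What we add is the pairing of $\vz_p$ with the potential \eqref{eq:Phi}, which reduces the compression error to \eqref{eq:key2}, and the trace bound on that error.

\paragraph{Lower bounds.}
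Splitting a chain between two parties is the idea of pointer chasing~\cite{NW} and of~\cite{AS}. The order $\kappa\log(1/\varepsilon)$ in Theorem~\ref{thm:lower}(b) is the known oracle complexity of contractions~\cite{PR}. Elliptic spectra in games were studied in~\cite{Azizian}, and conditioning a random matrix on adaptive queries is standard (see, e.g.,~\cite{BHSW}). For distributed minimization, \cite{AK,Ghadiri} prove bit lower bounds in terms of dimension and accuracy, and \cite{HHY} proves condition-dependent lower bounds for a class of methods with unbiased compressors.

\section{Missing proofs from Section~\ref{sec:convergence}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:variants}}

Fix $i,p,u,h,x^{-i},c$, and put $H(v)=\nabla f_i(h+cv;x^{-i})$, so that $G=H(q)$. Young's inequality gives $\ip G{q-u}\le\frac1{8\ell}\sq G+2\ell\sq{q-u}$. Hence \eqref{eq:key1} always implies \eqref{eq:key2} with $\Lambda_i=2\omega_i\ell$. It remains to prove unbiasedness, \eqref{eq:key1}, and the bounds involving $L_i$ and $\bar L_i$.

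\begin{proof}[Proof for \algname{OC-PEARL-U}]
Averaging $m$ independent calls preserves the mean and divides the variance by $m$. Since $q-u$ is centered and $H$ is $2L_i$-Lipschitz,
\[
\E\ip{H(q)}{q-u}=\E\ip{H(q)-H(u)}{q-u}\le2L_i\,\E\sq{q-u}\le2L_i\omega_i\sq u.\qedhere
\]
\end{proof}

\begin{proof}[Proof for \algname{OC-PEARL-S}]
Write $k=k_i$, $\delta=\delta_{p,i}$ and $t=\sqrt{\pi/2}\,s/k$. Then $q=X_1+\dots+X_K$ with i.i.d.\ summands $X_j=tb_j\zeta_j$. Let $X=tb\zeta$ be a further independent copy.

For $u\ne0$ we have $\E[\zeta\sign\ip\zeta u]=\sqrt{2/\pi}\,u/\|u\|$. Hence $\E q=k\,\E X=u$, and this also holds for $u=0$. Minimality of $e$ gives $s\le\max\{\delta,2\|u\|\}$. The variance formula for a compound Poisson sum yields
\[
\E\sq{q-u}=k\,\E\sq X=kt^2d_i=\frac{\pi d_is^2}{2k}\le\frac{2\pi d_i}k\bigl(\sq u+\delta^2\bigr),
\]
which is \eqref{eq:key1}. By exchangeability of the summands (this is Mecke's identity),
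\[
\E\ip{H(q)}q=\sum_{j\ge1}\exp(-k)\frac{k^j}{j!}\,j\,\E\ip{H(X_1+\dots+X_j)}{X_j}=k\,\E\ip{H(q+X)}X .
\]
Also $\E\ip{H(q)}u=k\,\E\ip{H(q)}X$. Subtracting,
\[
\E\ip{H(q)}{q-u}=k\,\E\psi(X),\qquad\text{where }\psi(v)=\ip{H(q+v)-H(q)}v .
\]
By (CVX), $\psi\ge0$, so $\psi(X)\le\psi(t\zeta)+\psi(-t\zeta)$. Conditionally on $q$, \eqref{eq:stein} bounds the expectation of each of these two terms by $ct^2d_i\bar L_i$. Therefore
\[
\E\ip{H(q)}{q-u}\le2ckt^2d_i\bar L_i\le4\bar L_i\,\E\sq{q-u}\le4\bar L_i\omega_i\bigl(\sq u+\delta^2\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By (SCO), $\|F(\vx)\|\le\ell\|\vx-\vx_\star\|$, so all second moments below are finite. Let $\E_p$ denote expectation conditional on the history before iteration $p$. We drop the index $p$ from the vectors and put $\vy=\vx+\vu$. The updates give
\[
x_{p+1}^i+u_{p+1}^i=y^i-\gamma g^i,\qquad u_{p+1}^i=(u^i-\alpha_iq^i)-\gamma g^i,\qquad y^i+u^i-\alpha_iq^i=z^i-2(q^i-u^i).
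\]
Expand the two squares in $\Phi_{p+1}$, use the third identity in the cross term, and average over the samples with (BV). This gives
\begin{align}
\E_p\Phi_{p+1}\le{}&\sq{\vy-\vx_\star}+\sum_i\E_p\sq{u^i-\alpha_iq^i}-2\gamma\,\E_p\ip{F(\vz)}{\vz-\vx_\star}\notag\\
&+4\gamma\,\E_p\ip{F(\vz)}{\vq-\vu}+2\gamma^2\E_p\sq{F(\vz)}+\frac{2\gamma^2\sigma^2}{\tau_p}.\label{eq:expand}
\end{align}
By \eqref{eq:key1} and $\alpha_i(1+\omega_i)=1$,
\[
\E_p\sq{u^i-\alpha_iq^i}\le(1-\alpha_i)^2\sq{u^i}+\alpha_i^2\omega_i\bigl(\sq{u^i}+\delta_{p,i}^2\bigr)\le(1-\alpha_i)\sq{u^i}+\alpha_i\delta_{p,i}^2 .
\]
Given the history, $q^i$ is independent of $z^{-i}$. Condition on $z^{-i}$, apply \eqref{eq:key2} with $h=x^i$ and $c=2-\alpha_i$, and sum over $i$:
\[
4\gamma\,\E_p\ip{F(\vz)}{\vq-\vu}\le4\gamma\sum_i\Lambda_i\bigl(\sq{u^i}+\delta_{p,i}^2\bigr)+\frac\gamma{2\ell}\E_p\sq{F(\vz)}.
\]
Since $\gamma\le1/(4\ell)$, the total coefficient of $\E_p\sq{F(\vz)}$ is at most $\gamma/\ell$. By (SCO) and then (QSM),
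\[
-2\gamma\ip{F(\vz)}{\vz-\vx_\star}+\frac\gamma\ell\sq{F(\vz)}\le-\gamma\mu\sq{\vz-\vx_\star}.
\]
Finally, $\E_pz^i=y^i+(1-\alpha_i)u^i$. Jensen's inequality therefore gives
\[
\E_p\sq{\vz-\vx_\star}\ge\sq{\E_p\vz-\vx_\star}\ge\tfrac12\sq{\vy-\vx_\star}-\sq\vu .
\]
Substituting these four bounds into \eqref{eq:expand},
\[
\E_p\Phi_{p+1}\le\Bigl(1-\frac{\gamma\mu}2\Bigr)\Phi_p-\sum_i\Bigl(\alpha_i-4\gamma\Lambda_i-\frac{3\gamma\mu}2\Bigr)\sq{u^i}+\sum_i(\alpha_i+4\gamma\Lambda_i)\delta_{p,i}^2+\frac{2\gamma^2\sigma^2}{\tau_p}.
\]
The condition $\gamma\le1/A$ gives $4\gamma\Lambda_i+\frac32\gamma\mu\le\alpha_i/2$, which proves \eqref{eq:main}. The last claim follows by iterating \eqref{eq:main} from $\Phi_0=\sq{\vx_0-\vx_\star}$ and using \eqref{eq:Phi}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:U} and~\ref{cor:S}}

\begin{proof}
\emph{Step-size.} For \algname{OC-PEARL-U}, put $\hat L_i=\hat L$. In both variants, $\mu\le\hat L_i\le\ell$, so $\bar\omega_i:=(\ell/\hat L_i)^{1/2}$ lies in $[1,\sqrt\kappa]$. Lemma~\ref{lem:variants} gives $\omega_i\le\bar\omega_i$ and $\Lambda_i\le4\bar\omega_i\hat L_i$. Hence
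\[
(1+\omega_i)(8\Lambda_i+3\mu)\le2\bar\omega_i(32\bar\omega_i\hat L_i+3\mu)\le70\ell,
\]
and Theorem~\ref{thm:main} applies with $\gamma=1/(70\ell)$.

\emph{Accuracy.} Each of the last two terms of \eqref{eq:main} is at most $\nu\Delta_p^2/2$. Put $\phi_p=\E\Phi_p/\Delta_p^2$ and $E_p=\sum_i\alpha_i\E\sq{u_p^i}/\Delta_p^2$. Then
\[
(1-\nu)\phi_{p+1}+\tfrac12E_p\le(1-2\nu)\phi_p+\nu,\qquad\phi_0\le1 .
\]
Induction gives $\phi_p\le1$, so $\E\sq{\vx_P-\vx_\star}\le2\Delta_P^2\le\varepsilon\Delta^2$. Summing the same inequality gives
\begin{equation}\label{eq:sumE}
\sum_{p<P}E_p\le2(1+\nu P).
\end{equation}

\emph{Rounds and samples.} Since $1/\nu=280\kappa$, we have $P=O(\kappa\log(1/\varepsilon))$. \algname{OC-PEARL-S} uses $P$ rounds, and \algname{OC-PEARL-U} uses $mP\le(1+\omega(\hat L/\ell)^{1/2})P$. Minimality of $P$ gives $\Delta_{P-1}^2>\varepsilon\Delta^2/2$, so
\[
\sum_{p<P}\tau_p\le P+\frac{16\gamma\sigma^2}{\mu\nu\Delta_{P-1}^2}\le P+\frac{128\sigma^2}{\mu^2\varepsilon\Delta^2}.
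\]

\emph{Bits.} The exponent in the sketch satisfies $e\le\sq u/\delta^2$, because $e\ge1$ implies $\sq u/\delta^2>4^{e-1}\ge e$. Also $\Pr(K\ge1)\le\E K=k$. Given $u$, a message thus has expected length at most $k(2+\sq u/\delta^2)$. By the choice of $\delta_{p,i}$ and by \eqref{eq:sumE}, the expected total is at most
\[
2k_{\rm tot}P+\frac{4k_{\rm tot}}\nu\sum_{p<P}E_p\le k_{\rm tot}\Bigl(10P+\frac8\nu\Bigr)=O\biggl(\sum_id_i\frac{\sqrt{\ell\hat L_i}}\mu\log\frac1\varepsilon\biggr).
\]
The bound in terms of $\bar L$ follows from $\hat L_i\le\ell$ and concavity of the square root.
\end{proof}

\section{Missing proofs from Section~\ref{sec:lower}}\label{app:lower}

We embed in the game a fixed-point problem whose solution alternates between two random rotations, held by different teams of players. We then cut an execution into phases in which neither team makes much use of the other's new answers. Each phase makes little progress, and the number of phases is bounded by the communication.

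\subsection{The Hard Games}

Assume $\kappa\ge64$. For $1\le\chi\le\kappa/4$, set
\[
\rho=1-\frac2{\sqrt{\kappa\chi}},\qquad\theta=1-2\sqrt{\frac\chi\kappa},\qquad\beta=\frac\mu{(1-\rho)(1+\theta)} .
\]
Then $0\le\theta\le\rho<1$ and $\rho\ge3/4$. For orthogonal $d\times d$ matrices $U,V$, define an orthogonal map on $(\R^d)^4$ by
\[
C(x_1,x_2,x_3,x_4)=(x_4,Ux_1,x_2,Vx_3),\qquad C^\top(x_1,x_2,x_3,x_4)=(U^\top x_2,x_3,V^\top x_4,x_1).
\]
Let $\mathbf b=(e_1,0,0,0)$, where $e_1$ is the first coordinate vector, and put
\begin{equation}\label{eq:hard}
F(\vx)=\beta(I+\theta C^\top)\bigl((I-\rho C)\vx-\mathbf b\bigr).
\end{equation}

\begin{lemma}\label{lem:game}
The operator \eqref{eq:hard} is $\mu$-strongly monotone and $1/\ell$-cocoercive. If each player's coordinates lie within one of the four blocks, it is the operator of a quadratic game with own Hessians $\lambda I$, where $\mu\le\lambda\le\mu\chi$.
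\end{lemma}
\begin{proof}
The linear part $M=\beta((1-\theta\rho)I+\theta C^\top-\rho C)$ is normal. Its eigenvalues have the form $m=\beta(1+\theta\bar z)(1-\rho z)$ with $|z|=1$. It suffices to show $\operatorname{Re}m\ge\mu$ and $\operatorname{Re}(1/m)\ge1/\ell$. First, $\operatorname{Re}m\ge\beta(1-\theta\rho-\rho+\theta)=\mu$. Second,
\[
\frac{\beta(1+\theta\rho)}m=\frac1{1-\rho z}+\frac1{1+\theta\bar z}-1
\]
has real part at least $\frac12+\frac1{1+\theta}-1=\frac{1-\theta}{2(1+\theta)}$. Hence $\operatorname{Re}(1/m)\ge(1-\rho)(1-\theta)/(4\mu)=1/\ell$.

The four diagonal blocks of $M$ equal $\lambda I$, where
\[
\lambda=\beta(1-\theta\rho)=\mu+\beta(\rho-\theta)\le\mu\frac{1-\theta}{1-\rho}=\mu\chi .
\]
The component of $F$ belonging to player $i$ is thus $\lambda x^i+h_i(x^{-i})$ with $h_i$ affine. Take $f_i=\frac\lambda2\sq{x^i}+\ip{x^i}{h_i(x^{-i})}$.
\end{proof}

Let Alice simulate the players in blocks 1 and 2, and let Bob simulate all the others. The constant term of $F$ does not depend on $U$ or $V$. Hence a gradient call costs Alice at most one product with $U$ or $U^\top$, and Bob at most one product with $V$ or $V^\top$.

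Put $a=\rho^2\ge9/16$ and $\eta=1-a^2$, and note that $a^2>1/4$. On $\R^d\oplus\R^d$, let $W(y_1,y_2)=(Vy_2,Uy_1)$ and $b=(e_1,0)$. The equilibrium solves $\vx_\star=\mathbf b+\rho C\vx_\star$. Its first and third blocks therefore form a vector $y_\star$ with
\begin{equation}\label{eq:chain}
y_\star=b+aWy_\star,\qquad\sq{\vx_\star}=(1+a)\sq{y_\star}.
\end{equation}
Let $\hat y$ consist of the same blocks of the output, projected onto the ball of radius $1/(1-a)$. This ball contains $y_\star$, so $\|\hat y-y_\star\|\le\|\hat\vx-\vx_\star\|$.

\subsection{Exposing the Random Rotations}

Let $U,V$ be independent and Haar distributed. We consider any sequence of protocols with $d\to\infty$ and with $N$ and $a$ fixed. We write $X\approx Y$ if $X-Y\to0$ in probability. \emph{Bounded} means bounded by a constant independent of $d$, and \emph{with high probability} means with probability tending to one.

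Give each team an independent tape of $N$ i.i.d.\ $\mathcal N(0,I_d)$ vectors. Alice keeps a list of pairs $(v,w)$ with $Uv=w$, and her products are answered as follows.
\begin{itemize}
\item For $Ux$, let $v$ be the normalized component of $x$ orthogonal to her earlier $v$'s. Let $w$ be the normalized component of her next tape vector orthogonal to her earlier $w$'s. This is a \emph{forward step}, and $w$ is its \emph{fresh vector}.
\item For $U^\top x$, exchange the roles of $v$ and $w$. This is a \emph{backward step}, with fresh vector $v$.
\end{itemize}
The answer then follows by linearity. If the relevant component of $x$ is zero, no step is made. Bob proceeds in the same way with $V$.

By invariance, a Haar matrix conditioned on adaptively chosen products is uniform among the orthogonal matrices consistent with them. So this procedure, followed by uniform completion of $U$ and $V$, has the correct joint law. By adding dummy queries at the end, we may assume that each team makes exactly $N$ steps.

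Embed Alice's pairs as $((v,0),(0,w))$ and Bob's as $((0,v),(w,0))$. In chronological order, we obtain orthonormal families $(v_j)_{j\le2N}$ and $(w_j)_{j\le2N}$ with $Wv_j=w_j$. Given the past, a fresh vector $f$ is uniform on the unit sphere of a subspace of dimension $d-O(1)$. Consequently,
\begin{equation}\label{eq:fresh}
\ip fh\approx0\quad\text{for every bounded $h$ determined before $f$ is drawn.}
\end{equation}
Also, if $g$ is the tape vector that produced $f$, then $\|f-g/\sqrt d\|\approx0$ in $\R^d$. Indeed, the part of $g$ that was removed has expected squared norm at most $N$, and $\|g\|/\sqrt d\approx1$.

\begin{lemma}\label{lem:unexplored}
Let $r,h$ be bounded vectors determined by a history with a bounded number of steps. Suppose that $\ip r{v_j}\approx0$ for all $v_j$ in this history. Then $\ip{W^kr}h\approx0$ for every fixed $k\ge1$.
\end{lemma}
\begin{proof}
Let $r'$ be the projection of $r$ onto the orthogonal complement of the $v_j$, so that $\|r-r'\|\approx0$. Each $v_j$ lies in one summand of $\R^d\oplus\R^d$, so both components of $r'$ are orthogonal to all $v_j$. Extend the history by a forward step on each nonzero component. Then $Wr'$ is a bounded combination of at most two fresh vectors.

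By \eqref{eq:fresh}, $\ip{Wr'}h\approx0$, which proves the case $k=1$. Likewise, $\ip{Wr'}v\approx0$ for every $v$ in the extended history, because the two new $v$'s were determined in advance. So $Wr'$ satisfies the hypothesis for the extended history, and the claim follows by induction on $k$.
\end{proof}

Apply the lemma to the empty history with $r=h=b$. Since $y_\star=\sum_{k\ge0}a^kW^kb$ and the tail of this series is uniformly small, $\ip b{y_\star}\approx1$. Expanding $\sq{y_\star-b}=a^2\sq{y_\star}$ then determines the norm of $y_\star$. In summary,
\begin{equation}\label{eq:norm}
\ip b{y_\star}\approx1,\qquad\sq{y_\star}\approx1/\eta .
\end{equation}

\subsection{Progress in One Phase}

Define a $2N\times2N$ matrix by $T_{ij}=\ip{v_i}{w_j}$ if $j<i$ and both steps are forward, and $T_{ij}=0$ otherwise. A \emph{phase} is an interval $I$ of step indices with $\|T_{I\times I}\|_F\le1/4$. Singletons are phases. Let $J$ be the least number of phases that partition $\{1,\dots,2N\}$.

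\begin{lemma}\label{lem:progress}
With high probability, $\sq{\hat y-y_\star}\ge\exp(-16\eta J)/(4\eta)$.
\end{lemma}
\begin{proof}
We construct a short unexplored vector that remains correlated with $y_\star$. Let $r_0=b$ and
\[
r_j=r_{j-1}+c_j\Bigl(\frac{w_j}a-v_j\Bigr),\qquad c_j=\begin{cases}\ip{r_{j-1}}{v_j}&\text{if step $j$ is forward,}\\0&\text{if step $j$ is backward.}\end{cases}
\]
These vectors are bounded, since $\|r_j\|\le4^j$. They have three properties:
\begin{equation}\label{eq:three}
\ip{r_j}{v_i}\approx0\ \ (i\le j),\qquad\ip{r_j}{y_\star}\approx1,\qquad\sq{r_j}\approx\sq{r_{j-1}}+\frac\eta{a^2}c_j^2 .
\end{equation}
We check them by induction, starting from \eqref{eq:norm}. At a backward step, $r_j=r_{j-1}$ and $v_j$ is fresh, so \eqref{eq:fresh} suffices. At a forward step, we remove the component of $r_{j-1}$ along $v_j$ and add $c_j/a$ times the fresh vector $w_j$. This gives the first and third properties by \eqref{eq:fresh}. For the second, \eqref{eq:chain} and $w_j=Wv_j$ give $\ip{w_j/a-v_j}{y_\star}=\ip{w_j}b/a\approx0$.

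Now let $I=\{s+1,\dots,t\}$ be a phase. Since the $v_j$ are orthonormal, every forward step $i\in I$ satisfies
\[
c_i=\ip{r_s}{v_i}+\frac1a\sum_{j\in I}T_{ij}c_j .
\]
Bessel's inequality and $1/a\le2$ give $\|c_I\|\le\|r_s\|+\frac12\|c_I\|$, so $\sq{c_I}\le4\sq{r_s}$. By \eqref{eq:three} and $a^{-2}\le4$, we get $\sq{r_t}\le(1+16\eta)\sq{r_s}$, up to an error that tends to zero in probability. The number of possible intervals is bounded, so $r:=r_{2N}$ satisfies
\begin{equation}\label{eq:rnorm}
\sq r\le\exp(16\eta J)\,(1+\varsigma)\qquad\text{for some }\varsigma\approx0 .
\end{equation}

Since $\sum_{k\ge1}a^{2k}=a^2/\eta>1/(4\eta)$, we can fix $m$ with $S:=\sum_{k=1}^ma^{2k}>1/(4\eta)$. By \eqref{eq:three} and Lemma~\ref{lem:unexplored}, $\ip{W^kr}h\approx0$ for $1\le k\le m$ and $h\in\{b,r,\hat y\}$. By \eqref{eq:chain} and induction on $k$,
\[
\ip{W^kr}{y_\star}=\ip{W^kr}b+a\ip{W^{k-1}r}{y_\star}\approx a^k .
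\]
Hence $\psi=\sum_{k=1}^ma^kW^kr$ satisfies $\ip\psi{y_\star-\hat y}\approx S$ and $\sq\psi\approx S\sq r$. The claim follows from the Cauchy--Schwarz inequality, \eqref{eq:rnorm} and $S>1/(4\eta)$.
\end{proof}

\subsection{Counting the Phases}

\begin{lemma}\label{lem:phases}
With high probability:
\begin{enumerate}
\item[(a)] $J\le49+128B'/d$ for a bit protocol that never posts more than $B'$ bits;
\item[(b)] $J\le R+1$ for an $R$-round protocol.
\end{enumerate}
\end{lemma}
\begin{proof}
If steps $i$ and $j$ belong to the same team, then $v_i$ and $w_j$ lie in different summands, so $T_{ij}=0$. Every nonzero entry is therefore of the form $\ip gv/\sqrt d$, up to an error tending to zero in probability. Here $g$ is a tape vector of one team and $v$ is one of the other team's $v$'s, both viewed in $\R^d$.

(a) Condition on the shared and private randomness of the protocol. Let $Z$ be the sum of $\ip gv^2$ over Alice's $N$ tape vectors and Bob's $v$'s. For a fixed string $\pi$ of at most $B'$ bits, run Bob alone with $\pi$ as the content of the board, stopping at any inconsistency or after $N$ steps. This produces at most $N$ orthonormal vectors that depend only on Bob's tape. Let $Z_\pi$ be the corresponding sum.

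Given Bob's tape, $Z_\pi$ is chi-squared with at most $N^2$ degrees of freedom, so $\E\exp(Z_\pi/4)\le2^{N^2/2}$. We have $Z=Z_\pi$ for the actual transcript $\pi$. Markov's inequality and a union bound give
\[
\Pr(Z>4B'+d)\le2^{B'+1}\,2^{N^2/2}\exp(-B'-d/4)\longrightarrow0 .
\]
The same holds with the teams exchanged. Hence $\|T\|_F^2\le8B'/d+3$ with high probability.

Partition the steps greedily, from left to right, into maximal phases. If $I$ is not the last one, adding the next index produces a block of squared Frobenius norm above $1/16$. Since $T$ is strictly lower triangular, all nonzero entries of that block have their column in $I$. Different phases thus use different entries, and $J\le1+16\|T\|_F^2$.

(b) The rounds cut the execution into $R+1$ periods of local computation. Fix a position on Alice's tape, with vector $g$, and a position in Bob's list, with vector $v$. Let $\mathcal E_t$ be the event that $g$ is unread at the start of period $t$ and $v$ is produced during period $t$.

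Condition on the history at the start of period $t$, the protocol's randomness and Bob's tape. This determines whether $\mathcal E_t$ occurs. If it does, $v$ is determined and $g$ is still standard Gaussian. Thus $\E[\ip gv^2\mathbf 1_{\mathcal E_t}]=\Pr(\mathcal E_t)$. The events $\mathcal E_t$ are disjoint, so these expectations sum to at most one. The same holds with the teams exchanged. It follows that every entry of $T$ whose two steps lie in one period tends to zero in probability. With high probability, each nonempty period is therefore a phase.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Assign $\lfloor n/4\rfloor$ players to each of the four blocks.
\begin{itemize}
\item For (a), take $\chi=\min\{L/\mu,\kappa/4\}$ and use all coordinates of these players. Then $d=\lfloor n/4\rfloor D/n\ge D/7$ and $\sqrt{\kappa\chi}\ge\sqrt{\ell L}/(2\mu)$.
\item For (b), take $\chi=\kappa/4$ and use only $\lfloor d_i/\kappa\rfloor$ coordinates of each of these players. Then $\sqrt{\kappa\chi}=\kappa/2$.
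\end{itemize}
Each unused coordinate $x$ contributes $\frac\mu2x^2$ to its owner's loss. By Lemma~\ref{lem:game}, the operator is $\mu$-strongly monotone and $1/\ell$-cocoercive. In (a) we have $L_{\max}\le L$, and in (b) we have $\bar L_i\le\mu+\mu\chi/\kappa\le2\mu$. In both cases $d\to\infty$ as $D\to\infty$.

After translating and rescaling, we may take $\vx_0=0$ and $\Delta^2=2/\eta$. By \eqref{eq:chain}, \eqref{eq:norm} and $a<1$, the random game belongs to $\mathcal G$ with high probability.

Consider any sequence of protocols satisfying the hypothesis, with $D\to\infty$. In (a), stop the protocol and output zero if it is about to exceed $B'=4B$ bits. By Markov's inequality, applied to the length and to the error, we have
\[
\sq{\hat y-y_\star}\le4\varepsilon\Delta^2=8\varepsilon/\eta
\]
with probability at least $1/2-o(1)$. For large $D$, this event meets the events of Lemmas~\ref{lem:progress} and~\ref{lem:phases}. On the intersection,
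\[
J\ge\frac1{16\eta}\log\frac1{32\varepsilon}\ge\frac{\sqrt{\kappa\chi}}{768}\log\frac1\varepsilon=:J_0 .
\]
Here we used $\eta=1-\rho^4\le8/\sqrt{\kappa\chi}$, and $\log\frac1{32\varepsilon}\ge\frac16\log\frac1\varepsilon$ for $\varepsilon\le1/64$. Hence $49+512B/d\ge J_0$ in (a), and $R+1\ge J_0$ in (b).

Choose the absolute constant $\kappa_0\ge64$ so that $J_0\ge98$ whenever $\kappa\ge\kappa_0$. Then $B\ge dJ_0/1024$ and $R\ge J_0/2$, which are the claimed bounds. The sequence of protocols was arbitrary, so these bounds hold for all protocols once $D$ exceeds a threshold depending only on the fixed parameters.
\end{proof}

\end{document}
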